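# EXACT ASYMPTOTIC RISK OF NONPARAMETRIC QUASI-MAXIMUM LIKELIHOOD ESTIMATION FOR GAUSSIAN LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

We study the estimator that minimizes a generalized Whittle likelihood over a class of time-varying spectral densities. Its risk is bounded from above and below, with leading constant one, by the risk of the corresponding estimator in a Gaussian shift problem. Neither convexity nor correct specification is required. For classes with metric entropy of order $\epsilon^{-\gamma}$, $0<\gamma<2$, the remainder is polynomially smaller than $n^{-2/(2+\gamma)}$, and its exponent is optimal.

As an application, we compute the limit of the normalized loss under a Sobolev constraint.

The main tool is a two-sided Gaussian comparison theorem for penalized suprema of the time-varying empirical spectral process.

## 1. Introduction

Suppose that an autoregression is observed whose innovation variance is known to increase over time. It is natural to maximize a likelihood over all such models, since no smoothing parameter is then needed. The same can be done for any class of time-varying spectral densities of a locally stationary process in the sense of Dahlhaus [6]. This paper asks how large the error of the resulting nonparametric maximum likelihood estimator (NPMLE) is.

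Dahlhaus and Polonik [7], Theorem 2.6, gave upper bounds. For a convex or correctly specified class with metric entropy of order $\epsilon^{-\gamma}$, they obtained the $L_2$-rate $n^{-1/(2\gamma+2)}$ if $\gamma<1$. For $1\le\gamma<2$ they obtained $n^{-(2-\gamma)/(4\gamma)}$ up to a logarithm. They asked whether the faster rates of sieve estimators also hold for global estimation. The underlying empirical spectral process is studied further in [8], and wavelet estimators with nearly optimal rates are given in [12].

We go beyond rates and determine the loss itself, to first order, at each fixed spectral density. The rate $n^{-1/(2+\gamma)}$, which answers the question in [7], is one consequence. Others are lower bounds and explicit limit constants.

Results of this kind are known in regression. Chatterjee [5] expressed the loss of convex constrained least squares through Gaussian suprema; see also van de Geer and Wainwright [15]. Montanari and Saeed [11] proved Gaussian universality of empirical risk minimization with independent observations. For time series, asymptotic equivalence with white noise was shown by Golubev, Nussbaum and Zhou [9] under stationarity, and by Butucea, Meister and Rohde [3] for smooth locally stationary processes. Equivalence provides some estimator with the white noise risk, but it does not describe the NPMLE. Moreover, our classes may contain discontinuous functions and need not contain the true density.

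Two of our tools are borrowed. One is the Sudakov–Fernique interpolation of Chatterjee [4], in the Wiener space form of Nourdin, Peccati and Viens [13]. The other is the approach of Krahmer, Mendelson and Rauhut [10] to restricted isometries. We use the second to verify the hypothesis of the first. This works down to increments of size $n^{-1/2}$. Below that size the Gaussian approximation can fail, and we use a new matrix decomposition instead.

Section 2 introduces the estimator and states the main result. Section 3 treats Sobolev constraints, and Section 4 the empirical spectral process. Proofs are collected in Section 5 and auxiliary results in the Appendix.

## 2. The setting and the main result

### 2.1. Locally stationary processes

We use the framework of [7]. Let $V$ denote total variation. For some $\kappa>0$, put $\ell(j)=|j|\log^{1+\kappa}|j|$ if $|j|>1$, and $\ell(j)=1$ otherwise.

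**Definition 2.1.** A *Gaussian locally stationary process* is an array $X_{t,n}=\sum_{j\in\mathbf Z}a_{t,n}(j)\varepsilon_{t-j}$, $1\le t\le n$, with independent standard normal $\varepsilon_t$, such that for some real functions $a(\cdot,j)$ on $(0,1]$ and all $j$,
$$
\max\Big\{\sup_t|a_{t,n}(j)|,\ \sup_u|a(u,j)|,\ V(a(\cdot,j))\Big\}\le\frac K{\ell(j)},\qquad \sum_{t=1}^n\Big|a_{t,n}(j)-a\Big(\frac tn,j\Big)\Big|\le K. \tag{1}
$$
Its *time-varying spectral density* is $f(u,\lambda)=(2\pi)^{-1}|\sum_ja(u,j)e^{-i\lambda j}|^2$.

Let $X=(X_{1,n},\dots,X_{n,n})'$ have covariance matrix $\Sigma$, and put $K_0=(\sum_jK/\ell(j))^2$. Then $\|\Sigma\|_{\rm spec}\le K_0$ and $2\pi f\le K_0$. Double integrals extend over $[0,1]\times[-\pi,\pi]$, and $\rho_2$ is the $L_2$-norm on this rectangle.

### 2.2. The estimator

The pre-periodogram of [12] is
$$
J_n\Big(\frac tn,\lambda\Big)=\frac1{2\pi}\sum_{\substack{1\le p,q\le n\\ \lfloor(p+q)/2\rfloor=t}}X_{p,n}X_{q,n}e^{-i\lambda(p-q)}.
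$$
Given a class $\mathcal F$ of spectral densities, let $\hat f_n$ and $f_{\mathcal F}$ minimize, respectively,
$$
\mathcal L_n(g)=\frac1{4\pi n}\sum_{t=1}^n\int_{-\pi}^\pi\Big\{\log g+\frac{J_n}g\Big\}\Big(\frac tn,\lambda\Big)d\lambda,\qquad 
\mathcal L(g)=\frac1{4\pi}\iint\Big\{\log g+\frac fg\Big\}
$$
over $\mathcal F$. We work with the reciprocals $\mathcal F^*=\{1/g:g\in\mathcal F\}$, $\hat\phi_n=1/\hat f_n$ and $\phi_0=1/f_{\mathcal F}$. The loss is
$$
D(\phi)=\mathcal L(1/\phi)-\mathcal L(f_{\mathcal F}).
$$
For $f\in\mathcal F$, this is the asymptotic Kullback–Leibler divergence. With $\hat\phi(u,j)=\int_{-\pi}^\pi\phi(u,\lambda)e^{i\lambda j}d\lambda$, let
$$
\rho_\infty(\phi)=\sum_j\sup_u|\hat\phi(u,j)|,\qquad v_\Sigma(\phi)=\sum_jV(\hat\phi(\cdot,j)).
$$
Let $H(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-net of $\mathcal F^*$ for $\rho_2$, with centers in $\mathcal F^*$.

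**Assumption 2.2.** The minimizers $\hat f_n$ and $f_{\mathcal F}$ exist, and $\int_0^1H(\epsilon)^{1/2}d\epsilon<\infty$. Each $\phi\in\mathcal F^*$ is even in $\lambda$ and satisfies
$$
0<M_*\le\phi\le M^*,\qquad \rho_\infty(\phi)+v_\Sigma(\phi)\le B,
$$
where $B\ge1$. The class may depend on $n$, but these constants may not.

This holds under the hypotheses for global estimation in [7], Theorem 2.6. As there, all random quantities are assumed measurable. Throughout, $n\ge3$. The letters $c,C$ denote positive constants depending only on $K,\kappa,M_*,M^*,B$ and on the parameters of the statement at hand.

### 2.3. The loss of the NPMLE

We first describe the Gaussian problem with which the NPMLE is compared. Put
$$
F_n(\phi)=\frac1n\sum_{t=1}^n\int_{-\pi}^\pi(\phi J_n)\Big(\frac tn,\lambda\Big)d\lambda,\qquad Z(\phi)=-\frac1{4\pi}\{F_n(\phi_n^*)-EF_n(\phi_n^*)\},
$$
where, as in [7], $\phi_n^*(u,\lambda)=n\int_{u-1/n}^u\phi(v,\lambda)dv$. Up to a small error, $\hat\phi_n$ maximizes $Z-D$ (Lemma 5.1). We replace $Z$ by a Gaussian process $G$. Let $W$ be the isonormal process for $\rho_2$. All results hold for each of the following two choices.

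**(G1)** $G$ is the centered Gaussian process with the covariance of $Z$.

**(G2)** $G(\phi)=(4\pi n)^{-1/2}W(f\phi)$. For this choice we require in addition that
$$
\sum_j|j|\sup_u|\hat\phi(u,j)|^2\le B\qquad\text{for all }\phi\in\mathcal F^*. \tag{2}
$$

Condition (2) is mild. With a suitable $B$, it holds for autoregressive models of fixed order and whenever $|\hat\phi(u,j)|\le C/\ell(j)$. In both cases (see Section 4),
$$
\operatorname{var}G(\psi)\le K_0^2\rho_2(\psi)^2/(64n). \tag{3}
$$
Hence $G$ has a continuous version on the compact $\rho_2$-closure of $\mathcal F^*$. For $s>0$, let $\phi_s$ maximize $G-sD$ over this closure, and put
$$
R_n(s)=E\,D(\phi_s).
$$
Under (G2), this is the risk $R(N)$, at $N=s^2n$, of the same minimum contrast estimator in the white noise model
$$
dY=f\,d\lambda\,du+(4\pi/N)^{1/2}f\,dW .
$$

The error of the approximation is expressed through
$$
\Lambda_n=E\sup_{\phi\in\mathcal F^*}\{K_0n^{-1/2}W(\phi)-D(\phi)\}
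$$
and, with $H_n(x)=1+H(x^2/\sqrt n)$,
$$
r_n=\frac{\log^2n}n\int_0^1\Big\{x\sqrt{H_n(x)}+\sqrt{\min(n,H_n(x))}\Big\}dx .
$$

**Theorem 2.3 (Exact risk).** *Let $X_{t,n}$ be a Gaussian locally stationary process and let Assumption 2.2 hold. The function $R_n$ is nonincreasing, and $R_n(s)\le\Lambda_n$ for $s\ge1/2$. For every $\eta>0$ and $0<h\le1/2$ there is a constant $C$ such that the following hold with $\Delta_n=\eta\Lambda_n+Cr_n$.*

Part I (Arbitrary models). *We have*
$$
R_n(1+h)-\Delta_n\le E\,D(\hat\phi_n)\le R_n(1-h)+\Delta_n .
$$

Part II (Correct or convex models). *If $f\in\mathcal F$ or $\mathcal F^*$ is convex, then*
$$
E\operatorname{dist}\big(D(\hat\phi_n),\,[R_n(1+h),R_n(1-h)]\big)\le\Delta_n .
$$

Part III (Correct and convex models). *If $f\in\mathcal F$ and $\mathcal F^*$ is convex, then*
$$
E\,|D(\hat\phi_n)-R_n(1)|\le\Delta_n .
$$

Now consider the entropy condition of [7],
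$$
H(\epsilon)\le A_0\epsilon^{-\gamma}\quad\text{for all }\epsilon>0,\qquad 0<\gamma<2, \tag{4}
$$
and put
$$
\alpha=\frac2{2+\gamma},\qquad \beta=\begin{cases}1-\gamma/4,&0<\gamma\le1,\\ 1/4+1/(2\gamma),&1<\gamma<2.\end{cases}
$$

**Corollary 2.4.** *Suppose also that (4) holds. Then $r_n=O(n^{-\beta}\log^3n)$ and $\beta>\alpha$. If $f\in\mathcal F$ or $\mathcal F^*$ is convex, then $\Lambda_n=O(n^{-\alpha})$ and the following hold.*

(i) *$E\rho_2(1/\hat f_n-1/f_{\mathcal F})^2=O(n^{-\alpha})$.*

(ii) *If the model is both correct and convex, then $n^\alpha\{D(\hat\phi_n)-R_n(1)\}\to0$ in $L_1$.*

(iii) *If the class is fixed, (2) holds and $N^\alpha R(N)\to c_0$ as $N\to\infty$, then $n^\alpha D(\hat\phi_n)\to c_0$ in $L_1$.*

The exponent $\beta$ in Parts I and II cannot be increased.

**Theorem 2.5 (Sharpness of the remainder).** *Let $0<\gamma<2$ and let the $X_{t,n}$ be independent standard normal variables. For large $n$ there are finite classes that contain $f$ and satisfy Assumption 2.2, (2) and (4), with constants independent of $n$, such that*
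$$
\Lambda_n=o(d_n)\qquad\text{and}\qquad P\{D(\hat\phi_n)\ge d_n\}\to1
$$
*for some $d_n\ge c\,n^{-\beta}(\log n)^{-3/2}$.*

### 2.4. Discussion

For $\gamma=1$, the bound of [7] on the squared error is $n^{-1/2}$. Here the leading term is at most of order $n^{-2/3}$, and $r_n$ is of order $n^{-3/4}$ up to logarithms. This case covers the autoregression of the Introduction, provided the variance ranges over a compact subinterval of $(0,\infty)$ and the coefficients over a compact set of stable models. Global estimation then has the rate $n^{-1/3}$, compared with $n^{-1/3}\log n$ for the sieve in [7].

Theorem 2.3 also applies to sieves. If $H(\epsilon)\le A_0k_n\log(n/\epsilon)$ for $\epsilon\le1$, then $r_n=O(k_n^{1/2}n^{-1}\log^{5/2}n)$. Unlike the sieve result of [7], however, we keep $M_*$, $M^*$ and $B$ fixed. Gaussianity is used throughout, and we do not know whether $\beta$ is optimal in Part III.

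## 3. Estimation under a Sobolev constraint

Let $e_{jk}$, $j,k\ge0$, be the $\rho_2$-normalized functions $\cos(\pi ju)\cos(k\lambda)$. For $m>3/2$, put $\omega_{jk}=(1+j^2+k^2)^m$ and $\|\phi\|_m^2=\sum\omega_{jk}\langle\phi,e_{jk}\rangle^2$. The model is
$$
\mathcal F^*=\{\phi\text{ continuous and even in }\lambda:\ \|\phi\|_m\le Q,\ M_*\le\phi\le M^*\}.
$$

**Theorem 3.1.** *Let $X_{t,n}$ be a Gaussian locally stationary process. Suppose that $1/f\in\mathcal F^*$, that $M_*<1/f<M^*$ on the closed rectangle, and that $\Theta:=Q^2-\|1/f\|_m^2>0$. Put*
$$
\tau=\frac{\pi}{8m\sin(\pi/m)}\iint\Big(\frac{f^2}{4\pi}\Big)^{1/m}.
$$
*Then*
$$
n^{m/(m+1)}D(\hat\phi_n)\ \longrightarrow\ \frac{m-1}2\,\Theta^{1/(m+1)}\Big(\frac\tau m\Big)^{m/(m+1)}\qquad\text{in }L_1 .
$$

For $m>2$, [7] gives $D(\hat\phi_n)=O_P(n^{-m/(m+2)})$ in this model. Theorem 3.1 gives the true order and the constant. It also shows how the loss grows with the unused part $\Theta$ of the constraint.

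## 4. Gaussian comparison for the empirical spectral process

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Frobenius norm, and $L=\log^2n$. For an $n\times n$ matrix $A$, extended by zero to $\mathbf Z^2$, let
$$
\|A\|_V=\sum_{p,q\in\mathbf Z}|A_{p+1,q+1}-A_{pq}|
$$
be the total variation along its diagonals. Define the symmetric matrices
$$
A(\phi)_{pq}=\widehat{\phi_n^*}\Big(\frac1n\Big\lfloor\frac{p+q}2\Big\rfloor,p-q\Big),\qquad M(\phi)=-\frac{\Sigma^{1/2}A(\phi)\Sigma^{1/2}}{8\pi^2n}.
$$
With $X=\Sigma^{1/2}\xi$ and $\xi$ standard normal, we have $Z(\phi)=\xi'M(\phi)\xi-\operatorname{tr}M(\phi)$. Averaging increases neither $L_2$-norms nor variations. Hence, by Parseval's identity,
$$
\|A(\phi)\|_2^2\le2\pi n\rho_2(\phi)^2,\qquad\|A(\phi)\|_V\le2\rho_\infty(\phi)+v_\Sigma(\phi). \tag{5}
$$
In particular, $\operatorname{var}Z(\psi)=2\|M(\psi)\|_2^2\le K_0^2\rho_2(\psi)^2/(16\pi^3n)$. This proves (3) under (G1). Under (G2), (3) follows from $2\pi f\le K_0$. With
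$$
W_0=K_0W/(8\sqrt n),
$$
(3) states that $\operatorname{var}G(\psi)\le\operatorname{var}W_0(\psi)$.

The first result is a restricted isometry property for matrices of bounded variation.

**Proposition 4.1.** *Let $\Gamma$ be the identity or $\Sigma^{1/2}$. There is a random variable $\Omega=\Omega(X)\ge1$ with $E\Omega^2\le C$ and $P(\Omega>C)\le n^{-2}$ such that, for all $n\times n$ matrices $A$ and all $0<\theta\le1$,*
$$
\Big|\,|\Gamma AX|^2-\|\Gamma A\Sigma^{1/2}\|_2^2\Big|\le\theta\|\Gamma A\Sigma^{1/2}\|_2^2+\theta^{-1}\Omega^2L^2\|A\|_V^2 .
$$

The last term dominates for increments with $\rho_2$-norm below $n^{-1/2}$. These are handled by the next result.

**Proposition 4.2.** *Under Assumption 2.2, let $\pi_0\phi$ be a nearest point to $\phi$ in a smallest $n^{-1/2}$-net of $\mathcal F^*$. For each of the processes $U=Z,G,W_0$,*
$$
E\sup_{\phi\in\mathcal F^*}|U(\phi-\pi_0\phi)|\le Cr_n .
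$$

Together these give the comparison theorem.

**Theorem 4.3.** *Under Assumption 2.2, let $w$ be any bounded function on $\mathcal F^*$ with $\inf w=0$. For every $0<\theta<1$,*
$$
\big|E\sup(Z-w)-E\sup(G-w)\big|\le\theta\,E\sup(2W_0-w)+C_\theta r_n,
$$
*where the suprema are over $\mathcal F^*$ and $C_\theta$ does not depend on $w$.*

## 5. Proofs

We begin with two elementary facts about the likelihood.

**Lemma 5.1.** (i) *We have $\mathcal L_n(1/\phi)=\mathcal L(1/\phi)-Z(\phi)+e_n(\phi)$, where $E\sup_{\mathcal F^*}|e_n|\le Cn^{-1}\log n$.*

(ii) *If $f\in\mathcal F$ or $\mathcal F^*$ is convex, then $D(\phi)\ge c\rho_2(\phi-\phi_0)^2$ on the closure of $\mathcal F^*$.*

*Proof.* (i) The error has three parts. By [7], Lemma A.2, the Riemann sum of the logarithmic term differs from its integral by at most $Cv_\Sigma(\phi)/n$. By [7], equation (38),
$$
\Big|EF_n(\phi)-\iint\phi f\Big|\le C\{\rho_\infty(\phi)+v_\Sigma(\phi)\}/n .
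$$
Finally, replacing $\phi$ by $\phi_n^*$ changes the entries of the matrix of $2\pi nF_n$ by amounts whose absolute values sum to at most $v_\Sigma(\phi)$. This changes $F_n-EF_n$ by at most $Cn^{-1}(1+\max_tX_{t,n}^2)$, and $E\max_tX_{t,n}^2\le C\log n$.

(ii) On the segment between two members of the class, the second derivative of $D$ in direction $\psi$ is
$$
\frac1{4\pi}\iint\frac{\psi^2}{\phi^2}\ge c\rho_2(\psi)^2. \tag{6}
$$
The first derivative at $\phi_0$ toward any member is zero if $f\in\mathcal F$, and nonnegative if $\mathcal F^*$ is convex. ∎

**Proof of Theorem 2.3.** We recover the loss from the optimal value by perturbing the weight of $D$. This convexity argument is familiar from statistical mechanics. Put
$$
S(s)=\sup_\phi\{Z(\phi-\phi_0)-sD(\phi)\},\qquad\Psi_n(s)=E\sup_\phi\{G(\phi)-sD(\phi)\}.
$$
For $s\ge1/4$ we have $E\sup(2W_0-sD)\le\Lambda_n/4$. Theorem 4.3, together with Lemma A.1 and (3), therefore gives
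$$
|ES(s)-\Psi_n(s)|\le\theta\Lambda_n+C_\theta r_n,\qquad0\le\Psi_n(s)\le\Lambda_n/4 . \tag{7}
$$
For $s<t$, evaluating each Gaussian criterion at the maximizer of the other yields
$$
R_n(t)\le\frac{\Psi_n(s)-\Psi_n(t)}{t-s}\le R_n(s). \tag{8}
$$
Thus $R_n$ is nonincreasing. Taking $s=1/4$ shows that $R_n(t)\le\Lambda_n$ for $t\ge1/2$.

Let $e=2\sup|e_n|$, so that $Ee\le Cr_n$. By Lemma 5.1(i), $Z(\hat\phi_n-\phi_0)-D(\hat\phi_n)\ge S(1)-e$. Inserting $\hat\phi_n$ into the suprema $S(1\pm h)$ gives
$$
\frac{S(1)-S(1+h)-e}h\le D(\hat\phi_n)\le\frac{S(1-h)-S(1)+e}h . \tag{9}
$$
Part I follows by taking expectations and using (7) and (8) with small $\theta$.

For Part II, it suffices by (7)–(9) to show that
$$
E|S(s)-ES(s)|\le\theta\Lambda_n+C_\theta r_n\qquad(s\ge1/2). \tag{10}
$$
First restrict the supremum in $S(s)$ to a finite set containing $\phi_0$, and let $\phi_*$ be the maximizer. Since $Z(\phi_*-\phi_0)\ge sD(\phi_*)$, we have $D(\phi_*)\le4S(1/4)$. As a function of $\xi$, the maximum has gradient $2M(\phi_*-\phi_0)\xi$ almost everywhere. By Proposition 4.1, (5) and Lemma 5.1(ii), the squared norm of this gradient is at most
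$$
\frac Cn\rho_2(\phi_*-\phi_0)^2+\frac{C\Omega^2L^2}{n^2}\le\frac CnS(1/4)+\frac{C\Omega^2L^2}{n^2}.
$$
Apply the Gaussian Poincaré inequality $\operatorname{var}F(\xi)\le E|\nabla F(\xi)|^2$ (see [2]), and let the finite sets increase to a dense set. With (7) we obtain
$$
\operatorname{var}S(s)\le C(\Lambda_n+r_n)/n+CL^2/n^2 .
$$
Since $r_n\ge L/n$, this implies (10).

For Part III, note that $G$ is affine on the convex closure of $\mathcal F^*$. Let $1/2\le s<t$, $\delta=\rho_2(\phi_s-\phi_t)$ and $d=D(\phi_s)-D(\phi_t)$. By (6), $sD-G$ is strongly convex, so its value at $\phi_t$ exceeds its minimum by at least $c\delta^2$. Adding the inequality $(tD-G)(\phi_s)\ge(tD-G)(\phi_t)$ gives $(t-s)d\ge c\delta^2$. On the other hand, convexity, $f=1/\phi_0$ and Lemma 5.1(ii) give
$$
d\le\frac1{4\pi}\iint\Big(f-\frac1{\phi_s}\Big)(\phi_s-\phi_t)\le CD(\phi_s)^{1/2}\delta .
$$
Hence $d\le C(t-s)D(\phi_s)$. It follows that $R_n(1-h)-R_n(1+h)\le Ch\Lambda_n$, with $C$ independent of $h$. Now apply Part II with a small $h$. ∎

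**Proof of Corollary 2.4.** We have $H_n(x)^{1/2}\le Cn^{\gamma/4}x^{-\gamma}$. The first term in the integral defining $r_n$ thus contributes $O(n^{\gamma/4})$. The second contributes $O(n^{\gamma/4}\log n)$ if $\gamma\le1$. If $\gamma>1$, splitting at $x=n^{1/4-1/(2\gamma)}$ gives $O(n^{3/4-1/(2\gamma)})$, which dominates $n^{\gamma/4}$. This proves the bound on $r_n$. The inequality $\beta>\alpha$ reduces to $\gamma(2-\gamma)>0$ for $\gamma\le1$, and to $(2-\gamma)^2>0$ for $\gamma>1$.

Let $T_\delta$ be the supremum of $|W(\phi-\phi_0)|$ over $\phi\in\mathcal F^*$ with $\rho_2(\phi-\phi_0)\le\delta$. Dudley's bound and Gaussian concentration give $ET_\delta^2\le C\delta^{2-\gamma}$. Put $\delta=n^{-\alpha/2}$ and split the class into dyadic shells. By Lemma 5.1(ii) and the inequality $(x-y)_+\le x^2/(4y)$,
$$
\Lambda_n\le\frac{C\,ET_\delta}{\sqrt n}+C\sum_{j\ge1}\frac{ET_{2^j\delta}^2}{n4^j\delta^2}\le Cn^{-\alpha}.
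$$
Now (i) follows from Part I and Lemma 5.1(ii). Assertion (ii) follows from Part III on letting $\eta\to0$. For (iii), use Part II with $n^\alpha R_n(s)\to c_0s^{-2\alpha}$, and let $\eta,h\to0$. ∎

**Proof of Theorem 2.5.** Here $f=1/(2\pi)$. Choose
$$
\begin{aligned}
k&=\lceil\log^2n\rceil,& r&=\lfloor n^{\gamma/2}/k\rfloor&&\text{if }\gamma\le1,\\
k&=\lceil n^{1/\gamma-1/2}\rceil,& r&=\lfloor n/(3k)\rfloor&&\text{if }\gamma>1 .
\end{aligned}
$$
With $l=2r+1$, we have $kl\le n$ for large $n$, as well as $kr\le(k\sqrt n)^\gamma$ and $k/\log n\to\infty$. Put $\mu=(r/\log n)^{1/2}$, so that $\mu/n\ge cn^{-\beta}(\log n)^{-3/2}$.

Take $k$ consecutive blocks of $l$ time points. For $1\le\nu\le r$, let $c_{b\nu},s_{b\nu}\in\mathbf R^n$ be the unit cosine and sine vectors of frequency $2\pi\nu/l$ on block $b$, with time measured from the start of the block. These vectors are orthonormal. For $x\in\{-1,1\}^{k\times r}$, put
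$$
A_x=-\frac1{k^2\sqrt{r\log n}}\sum_{\nu=1}^r\sum_{a\ne b}x_{a\nu}x_{b\nu}(c_{a\nu}c_{b\nu}'+s_{a\nu}s_{b\nu}').
$$
Call $x$ *good* if $|\sum_\nu x_{a\nu}x_{b\nu}\cos(2\pi\nu j/l)|\le4\sqrt{r\log n}$ for all $a\ne b$ and all $j$. By Hoeffding's inequality, a uniformly distributed $x$ is good with probability at least $1-2n^{-6}$.

For good $x$, each of the $k^2$ blocks of $A_x$ is a Toeplitz matrix with entries bounded by $8/(k^2l)$. Hence $\|A_x\|_V\le32$. Also $\|A_x\|_2^2\le2/(k^2\log n)$ and $\operatorname{tr}A_x=0$.

Define $\psi_x$ by $\hat\psi_x(u,p-q)=(A_x)_{pq}$ when $\lceil nu\rceil=\lfloor(p+q)/2\rfloor$, with all other coefficients zero. Then $A(\psi_x)=A_x$, and for good $x$ and large $n$,
$$
v_\Sigma(\psi_x)\le32,\quad\rho_\infty(\psi_x)\le\frac{16}k,\quad\sum_j|j|\sup_u|\hat\psi_x(u,j)|^2\le\frac{64}{k^2},\quad\rho_2(\psi_x)<\frac1{2k\sqrt n}.
$$
With $\delta^2=\mu/(8\pi^3n)$, let $\mathcal F^*$ consist of $\phi_0=2\pi$ and the functions $\phi^x=2\pi(1+\delta)+\psi_x$ for good $x$. Assumption 2.2 and (2) hold. So does (4): two balls of radius $1/(k\sqrt n)$ cover this bounded class, and $H\le kr+1$ at every radius.

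For $|v|\le1/2$ we have $v^2/4\le v-\log(1+v)\le v^2$. Since $\psi_x$ is orthogonal to constants, this gives $\delta^2/8\le D(\phi^x)\le\delta^2$ for large $n$.

Now take $x_{b\nu}=\operatorname{sign}(c_{b\nu}'X)$. This sign pattern is uniformly distributed, so it is good with probability tending to one. Put $y_{b\nu}=c_{b\nu}'X$ and $z_{b\nu}=x_{b\nu}s_{b\nu}'X$. These are independent standard normal variables, and
$$
-X'A_xX=\frac\mu{k^2r}\sum_\nu\sum_{a\ne b}(|y_{a\nu}y_{b\nu}|+z_{a\nu}z_{b\nu})=\frac{2\mu}\pi(1+o_P(1)),
$$
because the double sum has mean $2rk(k-1)/\pi$ and variance $O(rk^3)$. Thus $Z(\psi_x)=2\delta^2(1+o_P(1))$. By Lemma 5.1(i),
$$
\mathcal L_n(1/\phi^x)-\mathcal L_n(f)\le-\delta^2(1+o_P(1))+O_P(\delta n^{-1/2}+n^{-1}\log n).
$$
The right side is negative with probability tending to one. On that event $\hat\phi_n\ne\phi_0$, so $D(\hat\phi_n)\ge d_n:=\delta^2/8$. Finally, the bound for the maximum of $2^{kr}$ Gaussian variables gives
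$$
\Lambda_n\le C\{\delta n^{-1/2}+n^{-1}(r/k)^{1/2}\}=o(\delta^2).\qquad∎
$$

**Proof of Theorem 3.1.** Put $b_k^2=\sum_j(1+j^2)\langle\phi,e_{jk}\rangle^2$. The supremum and the variation of $\hat\phi(\cdot,\pm k)$ are at most $Cb_k$, and $\sum_k(1+k^2)^{m-1}b_k^2\le Q^2$. Since $m>3/2$, the Cauchy–Schwarz inequality gives the bounds in Assumption 2.2, and (2) holds as well. The ellipsoid $\{\|\phi\|_m\le Q\}$ is compact in the supremum norm, so $\hat f_n$ exists. Condition (4) holds with $\gamma=2/m$ (see [1]), so $\alpha=m/(m+1)$. By Corollary 2.4(ii), it remains to evaluate $R_n(1)$ under (G2).

Let $q=f^2/(4\pi)$ and consider the quadratic problem
$$
\tilde\Psi(N)=E\sup_{\|\phi_0+\psi\|_m\le Q}\{N^{-1/2}W(\sqrt q\,\psi)-\tfrac12\rho_2(\sqrt q\,\psi)^2\}.
$$
We claim that
$$
\tilde\Psi(N)\sim c_1N^{-\alpha},\qquad c_1=\frac{m+1}2\Theta^{1/(m+1)}(\tau/m)^\alpha . \tag{11}
$$
By the spectral theorem there are coordinates $y_i$ in which $\rho_2(\sqrt q\psi)^2=\sum y_i^2$, $\|\psi\|_m^2=\sum\nu_iy_i^2$ and $W(\sqrt q\psi)=\sum z_iy_i$, with independent standard normal $z_i$. Let $y^0_i$ be the coordinates of $\phi_0$.

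By Lemma A.3, $T(\mu):=\sum(1+\mu\nu_i)^{-1}\sim\tau\mu^{-1/m}$ as $\mu\to0$. Since $T$ is convex, also $-T'(\mu)\sim(\tau/m)\mu^{-1-1/m}$. Put $\mu_N=\{\tau/(mN\Theta)\}^\alpha$.

For the upper bound, add $\frac\mu2(Q^2-\|\phi_0+\psi\|_m^2)$ to the criterion and maximize without constraint. This gives
$$
\tilde\Psi(N)\le\frac{\mu\Theta}2+\frac{T(\mu)}{2N}+\frac\mu2\sum_i\frac{\mu\nu_i}{1+\mu\nu_i}\nu_i(y_i^0)^2 .
$$
The last sum tends to zero by dominated convergence. At $\mu=\mu_N$, the bound is $(1+o(1))c_1N^{-\alpha}$.

For the lower bound, take $\mu=(1+\eta)\mu_N$ and $y_i=N^{-1/2}z_i/(1+\mu\nu_i)$. Then $\sum\nu_iy_i^2$ has mean $-T'(\mu)/N\to\Theta(1+\eta)^{-1-1/m}<\Theta$, and $\sum\nu_iy_i^0y_i$ has mean zero. Both variances are $O(1/(N\mu))=o(1)$. So this point is feasible with probability tending to one.

At this point, the criterion is a nonnegative combination of the $z_i^2$. Its mean is
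$$
\{T(\mu)-\mu T'(\mu)\}/(2N)\sim(1+\eta)^{-1/m}c_1N^{-\alpha},
$$
and its second moment is at most three times its squared mean. Since the supremum is always nonnegative, (11) follows on letting $\eta\to0$.

We return to the original problem. By compactness, for each $\eta>0$ there is $\epsilon>0$ with the following property. If $\|\phi_0+\psi\|_m\le Q$ and $\rho_2(\psi)\le\epsilon$, then $\phi_0+\psi\in\mathcal F^*$, and $D(\phi_0+\psi)$ is within a factor $1\pm\eta$ of $\frac12\rho_2(\sqrt q\psi)^2$. For $\rho_2(\psi)>\epsilon$, both penalties exceed $c\epsilon^2$. By $(x-y)_+\le x^2/(4y)$, such points contribute only $O(1/n)$ to either expected supremum.

Rescaling (11) therefore gives $n^\alpha\Psi_n(s)\to c_1s^{1-2\alpha}$ for each $s>0$. By (8), $n^\alpha R_n(1)\to(2\alpha-1)c_1$, which is the stated constant. ∎

**Proof of Proposition 4.1.** We use the following result of [10], Theorem 3.1, combined with Dudley's bound for the $\gamma_2$-functional. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and spectral norms at most $d_0$. Let $I$ bound the integral of the square root of its metric entropy in the spectral norm. Then, for all $t>0$,
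$$
P\Big\{\sup_{A\in\mathcal A}\big||A\xi|^2-\|A\|_2^2\big|\ge C\big(I^2+Id_F+d_0d_F\big)+t\Big\}\le2\exp\Big\{-c\min\Big(\frac{t^2}{d_0^2(I+d_F)^2},\frac t{d_0^2}\Big)\Big\}. \tag{12}
$$

Let $\mathcal B=\{A:\|A\|_V\le1\}$. Let $\Pi^{pq}$ be the $n\times n$ matrix with ones at the positions $(p+i,q+i)$, $i\ge0$, and zeros elsewhere. It has spectral norm one, and
$$
A=\sum_{p,q=1}^n(A_{pq}-A_{p-1,q-1})\Pi^{pq}.
$$
Hence $\|A\|_{\rm spec}\le\|A\|_V$, and each $A\in\mathcal B$ is the mean of a random matrix with values in $\{0,\pm\Pi^{pq}\}$.

We apply Maurey's empirical method, as in [10]. For contractions $\Pi_i$ and independent signs $\sigma_i$, [14], Theorem 4.1.1, gives $E\|\sum_{i\le k}\sigma_i\Pi_i\|_{\rm spec}\le(2k\log2n)^{1/2}$. By symmetrization, each $A\in\mathcal B$ is therefore within $(8\log(2n)/k)^{1/2}$ of one of at most $(2n^2+1)^k$ averages.

So the entropy of $\mathcal B$ at radius $\epsilon\le1$ is at most $C\epsilon^{-2}\log^2n$. By a volume bound, it is also at most $n^2\log(C/\epsilon)$. Using the first bound above $1/n$ and the second below, we find that the entropy integral is at most $CL$.

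Write $\tilde A=\Gamma A\Sigma^{1/2}$ and put
$$
Y_j=\frac1{2^jL^2}\sup\big\{\big||\tilde A\xi|^2-\|\tilde A\|_2^2\big|:A\in\mathcal B,\ \|\tilde A\|_2\le2^jL\big\}.
$$
Since $\|\tilde A\|_2\le C\sqrt n$, only $0\le j\le C\log n$ are needed. By (12), $P(Y_j>C+y)\le2e^{-cyL^2}$ for $y\ge1$. Thus $\Omega=1+\max_jY_j$ has the stated moment and tail bounds.

For $A\in\mathcal B$, the smallest admissible $j$ satisfies $2^jL\le L+2\|\tilde A\|_2$. The deviation is therefore at most
$$
Y_jL^2+2Y_jL\|\tilde A\|_2\le\theta\|\tilde A\|_2^2+\theta^{-1}\Omega^2L^2 .
$$
The general case follows by homogeneity. ∎

The next lemma is the decomposition mentioned in the Introduction. It splits a small matrix into a part that is small on $X$ and a part whose transpose is small on an independent copy of $X$.

**Lemma 5.2.** *Let $Y$ be an independent copy of $X$. There is an event $\mathcal G$ with $P(\mathcal G^c)\le2n^{-2}$ such that the following holds. For $0<x\le1$, every matrix with $\|A\|_V\le1$ and $\|A\|_2\le x^2$ has a nonrandom decomposition $A=A_1+A_2$ with*
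$$
|A_1X|+|A_2'Y|\le CLx\qquad\text{on }\mathcal G .
$$
*Consequently, $|Y'AX|\le CLx(|X|+|Y|)$ on $\mathcal G$, and*
$$
P(|Y'AX|>CLxt,\ \mathcal G)\le4e^{-t^2}\qquad(t>0). \tag{13}
$$

*Proof.* Let $\Xi$ be the maximum of $|I|^{-1/2}|\sum_{t\in I}X_{t,n}e^{i\lambda t}|$ over all intervals $I\subset\{1,\dots,n\}$ and all multiples $\lambda$ of $2\pi/(3n)$. The real and imaginary parts involved are at most $6n^3$ centered Gaussian variables with variances at most $K_0$. Hence $P(\Xi>CL)\le n^{-2}$. Put $\mathcal G=\{\Xi\le CL,\ \Omega(Y)\le C\}$, with $\Omega$ from Proposition 4.1 for the identity matrix $\Gamma$.

Write the columns of $A$ as sequences $a_t=(A_{t+d,t})_{d\in\mathbf Z}$, so that $\sum_t|a_{t+1}-a_t|_1\le1$. Partition $\{1,\dots,n\}$ greedily into intervals $I_b$ inside each of which this variation is at most $x^2$. Each interval except the last, together with the following step, has variation above $x^2$. So there are at most $2x^{-2}$ intervals.

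Let $\bar a_b$ be the average of $a_t$ over $I_b$. Define $(A_1)_{t+d,t}=\bar a_b(d)$ for $t\in I_b$ and $1\le t+d\le n$, and put $A_2=A-A_1$.

The vector $A_1X$ is a restriction of the sum of convolutions $\sum_b\bar a_b*(X1_{I_b})$. Each convolution is supported on a fixed interval of fewer than $3n$ points. Parseval's identity modulo $3n$ and the Cauchy–Schwarz inequality give
$$
|A_1X|\le\Xi\sum_b|I_b|^{1/2}|\bar a_b|\le\Xi(2x^{-2})^{1/2}\|A\|_2\le\sqrt2\,\Xi x .
$$

Let $A_{2,b}$ retain the columns of $A_2$ in $I_b$. Centering does not increase sums of squares, so $\sum_b\|A_{2,b}\|_2^2\le x^4$.

For $t\in I_b$ we have $|a_t-\bar a_b|_1\le x^2$. The interior of $I_b$ and its two ends thus each contribute at most $x^2$ to the variation. Restricting a finitely supported sequence to an interval does not increase its variation, so discarding the rows outside $\{1,\dots,n\}$ does no harm. Hence $\|A_{2,b}'\|_V=\|A_{2,b}\|_V\le3x^2$.

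The vectors $A_{2,b}'Y$ have disjoint supports. On $\mathcal G$, Proposition 4.1 therefore gives
$$
|A_2'Y|^2=\sum_b|A_{2,b}'Y|^2\le Cx^4+CL^2x^{-2}x^4\le CL^2x^2 .
$$
Finally, $Y'AX=Y'(A_1X)+(A_2'Y)'X$. Given $X$, the first term is centered Gaussian with variance at most $K_0|A_1X|^2$. Given $Y$, the second is centered Gaussian with variance at most $K_0|A_2'Y|^2$. This proves (13). ∎

**Proof of Proposition 4.2.** Let $\pi_j\phi$ be a nearest point to $\phi$ in a smallest $4^{-j}n^{-1/2}$-net. The links $\pi_j\phi-\pi_{j-1}\phi$ take at most $\exp\{2H_n(2^{-j})\}$ values, and their $\rho_2$-norms are at most $5\cdot4^{-j}n^{-1/2}$. For $G$ and $W_0$, ordinary chaining and (3) give the bound
$$
\frac Cn\sum_{j\ge1}4^{-j}H_n(2^{-j})^{1/2}\le\frac Cn\int_0^1xH_n(x)^{1/2}dx\le Cr_n .
$$

For $Z$, we decouple. If $A$ is symmetric, then
$$
X'AX-EX'AX=E\{(X-Y)'A(X+Y)\mid X\},
$$
and $(X-Y,X+Y)/\sqrt2$ has the law of $(Y,X)$. By Jensen's inequality, it suffices to bound $n^{-1}E\sup_\phi|Y'A(\phi-\pi_0\phi)X|$.

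Let $J$ be the largest $j\in\{1,\dots,n\}$ with $H_n(2^{-j})\le n$, or $J=0$ if there is none. Write
$$
\phi-\pi_0\phi=\sum_{j=1}^J(\pi_j\phi-\pi_{j-1}\phi)+(\phi-\pi_J\phi).
$$
By (5), after division by $13B$ the matrix of the $j$th link satisfies the hypotheses of Lemma 5.2 with $x=2^{-j}$. So does the matrix of the last term, with $x=2^{-J}$.

On $\mathcal G$, apply (13) and a union bound to the links, and the pathwise bound to the last term. On $\mathcal G^c$, use $|Y'AX|\le\|A\|_V|X||Y|$ and $E(|X||Y|1_{\mathcal G^c})\le CnP(\mathcal G^c)^{1/2}\le C$. We obtain
$$
E\sup_\phi|Y'A(\phi-\pi_0\phi)X|\le C+CL\Big\{\sum_{j=1}^J2^{-j}H_n(2^{-j})^{1/2}+2^{-J}\sqrt n\Big\}.
$$
Since $H_n$ is nonincreasing, the sum is at most $2\int_0^1\min(n,H_n)^{1/2}$. The same bound holds for $2^{-J}\sqrt n$: either $H_n>n$ on $(0,2^{-J-1}]$, or $J=n$. The result follows. ∎

**Proof of Theorem 4.3.** Take $Z$, $G$ and $W_0$ independent. Let $\phi_1,\dots,\phi_N$ be the values of $\pi_0$, and let $w_i$ be the infimum of $w$ over $\{\pi_0\phi=\phi_i\}$. For a process $U$, put
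$$
\mathcal E(U)=E\max_i\{U(\phi_i)-w_i\}.
$$
By Proposition 4.2, $|\mathcal E(U)-E\sup(U-w)|\le Cr_n$ for $U=Z,G,2W_0$. Also $\mathcal E(U)\ge0$ for every centered $U$, because $\min_iw_i=0$.

We use the notation $d_U$ of Lemma A.1. For $\psi=\phi_i-\phi_j$, we have $d_Z(i,j)=2|M(\psi)\xi|^2$. Proposition 4.1 with $\Gamma=\Sigma^{1/2}$, together with (5), gives
$$
|d_Z(i,j)-\operatorname{var}Z(\psi)|\le\tfrac12\theta^2d_{W_0}(i,j)+C_\theta\Omega^2L^2/n^2 .
$$
Under (G1), $\operatorname{var}Z(\psi)=d_G(i,j)$. Under (G2), Lemma A.2 shows that the two standard deviations differ by at most $\eta n^{-1/2}\rho_2(\psi)+C_\eta/n$. Their sum is at most $Cn^{-1/2}\rho_2(\psi)$. For small $\eta$, the variances therefore differ by at most $\frac12\theta^2d_{W_0}(i,j)+C_\theta/n^2$. In both cases,
$$
|d_Z-d_G|\le\theta^2d_{W_0}+\Delta,\qquad\Delta=C_\theta\Omega^2L^2/n^2 . \tag{14}
$$

Put $\epsilon=(E\Delta\log N)^{1/2}$. Since $\log N\le H_n(1)$, we have $\epsilon\le C_\theta r_n$. By Lemma A.1, (14) and convexity of the maximum,
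$$
\begin{aligned}
\mathcal E(Z)&\le\mathcal E(G+\theta W_0)+\epsilon\le(1-\theta)\mathcal E(G)+\theta\mathcal E(G+W_0)+\epsilon,\\
\mathcal E(G)&\le\mathcal E(Z+\theta W_0)+\epsilon\le(1-\theta)\mathcal E(Z)+\theta\mathcal E(Z+W_0)+\epsilon .
\end{aligned}
$$
By (3) and (14), both $d_{G+W_0}$ and $d_{Z+W_0}$ are at most $4d_{W_0}+\Delta$. Lemma A.1, applied with an independent copy of $W_0$, bounds $\mathcal E(G+W_0)$ and $\mathcal E(Z+W_0)$ by $\mathcal E(2W_0)+\epsilon$. Thus
$$
|\mathcal E(Z)-\mathcal E(G)|\le\theta\mathcal E(2W_0)+2\epsilon .\qquad∎
$$

## Appendix: Auxiliary results

The first lemma combines the arguments of [4] and [13]. We include the short proof.

**Lemma A.1.** *Consider random vectors with coordinates $U_i=\xi'M_i\xi-\operatorname{tr}M_i+\zeta_i$, $1\le i\le N$. Here the $M_i$ are symmetric, $\xi$ is standard normal, and $\zeta$ is an independent centered Gaussian vector. Put*
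$$
d_U(i,j)=2|(M_i-M_j)\xi|^2+E(\zeta_i-\zeta_j)^2 .
$$
*Let $U$ and $V$ be independent vectors of this form with $d_U\le d_V+\Delta$ for a random variable $\Delta\ge0$. Then, for every $w\in\mathbf R^N$,*
$$
E\max_i(U_i-w_i)\le E\max_i(V_i-w_i)+(E\Delta\log N)^{1/2}.
$$

*Proof.* Gaussian integration by parts gives $E\,U_ig(U)=\sum_jE\,\Gamma^U_{ij}\partial_jg(U)$ for smooth $g$ with bounded derivatives, where $\Gamma^U_{ij}=2\xi'M_iM_j\xi+E\zeta_i\zeta_j$.

Let $F(z)=b^{-1}\log\sum_ie^{b(z_i-w_i)}$. The $p_i=\partial_iF$ form a probability vector, and $\partial_{ij}F=b(p_i\delta_{ij}-p_ip_j)$. Hence
$$
\frac d{dt}EF(\sqrt t\,U+\sqrt{1-t}\,V)=\frac b4E\sum_{i,j}p_ip_j\{d_U(i,j)-d_V(i,j)\}\le\frac b4E\Delta .
$$
Since $0\le F(z)-\max_i(z_i-w_i)\le b^{-1}\log N$, the result follows by integrating over $t$ and optimizing over $b$. ∎

**Lemma A.2.** *Let Assumption 2.2 and (2) hold, and let $\psi$ be a difference of two members of $\mathcal F^*$. For every $\eta>0$,*
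$$
\big|\,\|\Sigma^{1/2}A(\psi)\Sigma^{1/2}\|_2-(8\pi^3n)^{1/2}\rho_2(f\psi)\big|\le\eta\sqrt n\rho_2(\psi)+C_\eta .
$$

*Proof.* Extend $A=A(\psi)$, $a_{t,n}$, $a$ and $\hat\psi$ by zero outside their time domains. We have $\Sigma=TT'$ with $T_{tp}=a_{t,n}(t-p)$, $p\in\mathbf Z$. The first norm is thus $\|T'AT\|_2$, and
$$
T'AT=\sum_{i,j}M^{ij},\qquad M^{ij}_{pq}=a_{p+i,n}(i)\,a_{q+j,n}(j)\,A_{p+i,q+j}.
$$
Regard an array on $\mathbf Z^2$ as a function of $(u,k)\in\mathbf R\times\mathbf Z$, through $p-q=k$ and $\lfloor(p+q)/2\rfloor=\lceil nu\rceil$. Its squared Frobenius norm becomes $\|g\|^2=n\sum_k\int g(u,k)^2du$. Put
$$
g^{ij}(u,k)=a(u,i)\,a(u,j)\,\hat\psi(u,k+i-j).
$$
Then $\sum_{i,j}g^{ij}=2\pi\widehat{f\psi}$, which has norm $(8\pi^3n)^{1/2}\rho_2(f\psi)$.

By (1) and (5), both $\|M^{ij}\|$ and $\|g^{ij}\|$ are at most $C\sqrt n\rho_2(\psi)/\{\ell(i)\ell(j)\}$. For large $J$, the terms with $\max(|i|,|j|)>J$ therefore contribute at most $\eta\sqrt n\rho_2(\psi)$. It remains to show that $\|M^{ij}-g^{ij}\|\le C_J$ for $|i|,|j|\le J$.

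Put $l=k+i-j$ and $b(l)=\sup_u|\hat\psi(u,l)|$. We use the elementary bound $\int|v(u+s(u))-v(u)|du\le2V(v)\sup|s|$ for a function $v$ of bounded variation on $\mathbf R$. Both $p+i$ and $q+j$ are within $|l|+C_J$ of $nu$. Together with (1), this gives
$$
n\int|a_{p+i,n}(i)a_{q+j,n}(j)-a(u,i)a(u,j)|^2du\le C_J(1+|l|).
$$
Next, $A_{p+i,q+j}$ is the average of $\hat\psi(\cdot,l)$ over a cell of length $1/n$ within distance $C_J/n$ of $u$. The exception is a set of at most $|l|$ cells, where the index leaves $\{1,\dots,n\}^2$ and the entry is zero. Hence
$$
n\int|A_{p+i,q+j}-\hat\psi(u,l)|^2du\le C_Jb(l)\{V(\hat\psi(\cdot,l))+(1+|l|)b(l)\}.
$$
Combining the two bounds and summing over $l$, we obtain
$$
\|M^{ij}-g^{ij}\|^2\le C_J\Big\{\rho_\infty(\psi)v_\Sigma(\psi)+\sum_l(1+|l|)b(l)^2\Big\}\le C_J .\qquad∎
$$

The last lemma is a trace formula of Szegő–Weyl type.

**Lemma A.3.** *In the proof of Theorem 3.1, $\mu^{1/m}T(\mu)\to\tau$ as $\mu\to0$.*

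*Proof.* Define the operator $\mathcal S$ by $\mathcal Se_{jk}=\omega_{jk}e_{jk}$, and regard $q$ as a multiplication operator. Then $T(\mu)=\operatorname{tr}\{q(q+\mu\mathcal S)^{-1}\}$. Put $\bar q=\max q$, $g=\bar q-q$ and $\mathcal K=(\bar q+\mu\mathcal S)^{-1}$. The Neumann series gives
$$
T(\mu)=\sum_{l\ge0}\operatorname{tr}\{q(\mathcal Kg)^l\mathcal K\}.
$$
The $l$th term is at most $C\mu^{-1/m}(1-\min q/\bar q)^l$ in absolute value, so we may pass to the limit term by term.

The eigenvalues of $\mathcal K$ at neighboring indices $(j,k)$ differ by $O(\mu^{1/(2m)})$, uniformly. Hence the commutators of $\mathcal K$ with $\cos\pi u$ and $\cos\lambda$ tend to zero in norm. By the Stone–Weierstrass theorem, so does its commutator with $g$. The $l$th term therefore equals $\operatorname{tr}\{qg^l\mathcal K^{l+1}\}+o(\mu^{-1/m})$.

By the Riemann–Lebesgue lemma, $\langle qg^le_{jk},e_{jk}\rangle\to(2\pi)^{-1}\iint qg^l$ as $\min(j,k)\to\infty$. Indices with bounded $\min(j,k)$ contribute only $O(\mu^{-1/(2m)})$ to the trace. Moreover,
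$$
\mu^{1/m}\operatorname{tr}\mathcal K^{l+1}\to\frac\pi4\int_0^\infty(\bar q+y^m)^{-l-1}dy .
$$
Summing over $l$ yields
$$
\mu^{1/m}T(\mu)\to\frac18\iint\int_0^\infty\frac q{q+y^m}\,dy=\frac\pi{8m\sin(\pi/m)}\iint q^{1/m}=\tau .\qquad∎
$$
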